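\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pf}{pf}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\sC}{\mathsf C}
\newcommand{\E}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Constant-Time Lindbladian Learning without a Response Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local Pauli response of an open quantum system usually depends on several coefficients of its generator, even at first order in time. Song, Zhang, Yuan, and Wu separated these coefficients by inverting a response matrix. They showed that all $M$ coefficients of a known bounded-overlap dictionary can be learned to accuracy $\epsilon$ with $\tO(M/\epsilon^2)$ shots and classical operations, from either $\cO(\log(1/\epsilon))$ evolution times or a single constant time. We give a short, self-contained proof of both guarantees in which no response matrix appears. Each coefficient is isolated by one average over the Pauli strings on a bounded set of witness qubits, and one formula covers coherent and dissipative terms of any weight. The finite-time analysis then reduces to counting words of overlapping terms. The proof keeps the original evolution times and resource bounds, treats both locality hypotheses at once, and needs no bound on the dissipative support.
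\end{abstract}

\section{Introduction}

Calibrating a many-qubit device requires a model of both its interactions and its noise. Process tomography is too expensive for this purpose. When the dynamics are Markovian and the possible terms of the generator are known, however, only a list of real coefficients remains to be found.

For a Hamiltonian, each coefficient is the initial slope of one Pauli expectation value, and locality controls the higher orders in time~\cite{HKT}. For a Lindbladian, several terms can contribute to the same slope. Dephasing along $Z_1$ and dephasing along $Z_1Z_2$, for example, act identically on every observable of qubit~1. Song, Zhang, Yuan, and Wu~\cite{SZYW} probe each term on its own support and record this mixing in a matrix. They prove that the matrix has a sparse, bounded inverse, with a separate construction for long Hamiltonian strings, and they derive two efficient learning algorithms from it.

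The mixing can be avoided by probing different qubits. Write the generator as a sum of maps $O\mapsto ROS$ with Pauli strings $R,S$, and suppose that we want the coefficient of $O\mapsto AOB$. An average over Pauli probes on a set $U$ removes every map whose left string $R$ differs from $A$ on $U$. If $R=A$, orthogonality already forces $S=B$. So $U$ only has to distinguish $A$ from the other left strings. One qubit of $\supp A$ excludes all but boundedly many of them, and one more qubit excludes each of the rest. This is a reduced form of the witness-qubit idea of Refs.~\cite{MECT,IRGGHY}.

We use these responses in the two reconstruction schemes of Ref.~\cite{SZYW}, Chebyshev--Lobatto interpolation and single-time projected contraction, and obtain the guarantees of both main theorems of that paper. The proof consists of one orthogonality lemma and three counting lemmas. Appendix~\ref{app:compare} lists the steps that disappear and the ideas that are borrowed.

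\section{Learning Algorithm Outline}

Let $\cP_U$ be the set of phase-free Pauli strings on $N$ qubits supported in $U\subseteq[N]$. Write $\pf(\cdot)$ for a Pauli product with its phase removed, and set $\langle O,O'\rangle=2^{-N}\Tr(O^\dagger O')$. All generators act in the Heisenberg picture, and
\[
\cD_{A,B}(O)=AOB-\tfrac12\{AB,O\}.
\]
A \emph{dictionary} consists of $M$ distinct candidates. Each is described by a triple $(A_\alpha,B_\alpha,z_\alpha)=(A,B,z)$ with $A\ne I$, of one of three kinds:
\begin{equation}
\cL_\alpha=
\begin{cases}
i[A,\,\cdot\,], & B=I,\quad z=i,\\
\cD_{A,A}, & B=A,\quad z=1,\\
z\,\cD_{A,B}+\bar z\,\cD_{B,A}, & B\neq I,\quad A<B,\quad z\in\{\tfrac12,\tfrac i2\}.
\end{cases}
\label{eq:dict}
\end{equation}
Here $<$ is any fixed order on strings. These are the Hamiltonian, diagonal, and off-diagonal Pauli--GKSL candidates of Ref.~\cite{SZYW}. Put $\cL_x=\sum_\alpha x_\alpha\cL_\alpha$ and $\nu=\max_\alpha|z_\alpha|^{-1}\in\{1,2\}$.

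The support of $\alpha$ is $X_\alpha=\supp A_\alpha\cup\supp B_\alpha$. We write $a\sim b$ when $X_a$ meets $X_b$, including when $a=b$. The weight $w_\alpha=\max_P\|\cL_\alpha(P)\|$, taken over Pauli strings in operator norm, is $1$ or $2$ (Appendix~\ref{app:resp}). Our only locality assumption is
\begin{equation}
\sum_{b\sim a}w_b\le\Lambda\qquad\text{for every candidate }a.
\label{eq:local}
\end{equation}
In particular, each candidate overlaps at most $\Lambda$ candidates.

Each hypothesis of Ref.~\cite{SZYW} implies Eq.~\eqref{eq:local} with the value of $\Lambda$ used there. If the dual interaction graph has degree $d$, take $\Lambda=2(d+1)$. If supports have size at most $s$, and the induced norms of the candidates on any one qubit sum to at most $\kappa_0$, take $\Lambda=s\kappa_0$. As in the main theorems of that paper, $\Lambda$ is treated as a constant in $\cO(\cdot)$.

\begin{problem}[Lindbladian learning]
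\label{prob}
A dictionary satisfying Eq.~\eqref{eq:local} is known, and $\cL_\theta$ generates a physical evolution for an unknown $\theta\in[-1,1]^M$. A shot prepares a product Pauli eigenstate, evolves it for a time $t=\cO(1)$, and measures a Pauli observable, without ancillas. Given $0<\epsilon,\delta<1$, find $\widehat\theta$ such that $\|\widehat\theta-\theta\|_\infty\le\epsilon$ with probability at least $1-\delta$.
\end{problem}

The \emph{labels} of a candidate $a$ are the nonidentity strings among $A_a$, $B_a$, and $\pf(A_aB_a)$. For each $\alpha$, build a \emph{witness set} $U_\alpha$ as follows.
\begin{enumerate}
\item Include one qubit $u_\alpha\in\supp A_\alpha$.
\item For each label $R\neq A_\alpha$ of a candidate whose support contains $u_\alpha$, include one qubit on which $R$ and $A_\alpha$ differ.
\end{enumerate}
Thus $|U_\alpha|\le1+3\Lambda$, however large the supports are. With $P$ uniform in $\cP_{U_\alpha}$, define
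\begin{equation}
\sC_\alpha(\Phi)=\operatorname{Re}\Big[z_\alpha^{-1}\,\E_P\big\langle A_\alpha PB_\alpha,\Phi(P)\big\rangle\Big],
\qquad
g_\alpha(t,x)=\sC_\alpha\big(e^{t\cL_x}\big).
\label{eq:resp}
\end{equation}
Lemma~\ref{lem:dual} shows that $g_\alpha(t,x)=tx_\alpha+\cO(t^2)$. We write $g=(g_\alpha)_\alpha$, and $g^{\le m}$ for its Taylor polynomial of degree $m$ in $t$.

\section{Experimental Response Estimation}

One shot for $g_\alpha(t,\theta)$ proceeds as follows. Draw $P\in\cP_{U_\alpha}$ uniformly and write $A_\alpha PB_\alpha=\omega Q$ with $Q$ phase-free. Prepare a uniformly random vector $|\psi\rangle$ from a product Pauli eigenbasis of $Q$, and let $\sigma=\pm1$ be its eigenvalue. Evolve for time $t$, measure $P$ with outcome $\mu=\pm1$, and record
\[
Z=\operatorname{Re}(\bar\omega/z_\alpha)\,\sigma\mu .
\]
Given $P$, the mean of $\sigma|\psi\rangle\langle\psi|$ is $2^{-N}Q$, so the mean of $\sigma\mu$ is the real number $\langle Q,e^{t\cL_\theta}(P)\rangle$. Hence $\E Z=g_\alpha(t,\theta)$ and $|Z|\le2$.

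By Hoeffding's inequality~\cite{Hoeffding}, the average of $k$ independent copies of $Z$ has error greater than $\xi$ with probability at most $2e^{-k\xi^2/8}$. By a union bound,
\begin{equation}
Mr\,\big\lceil 8\xi^{-2}\ln(2Mr/\delta)\big\rceil
\label{eq:shots}
\end{equation}
shots give empirical means satisfying $\|\widehat g(t)-g(t,\theta)\|_\infty\le\xi$ at each of $r$ prescribed times, with probability at least $1-\delta$.

\section{Main Results}

We count classical operations as in Ref.~\cite{SZYW}. Arithmetic, table access, and operations on Pauli strings have unit cost, and aggregation costs $\cO(1)$ per shot. One-time preprocessing of the dictionary is counted separately. Here it consists of listing overlaps and choosing witness sets, which takes time $\cO(\sum_\alpha|X_\alpha|)$, linear in the input.

\medskip
\emph{Chebyshev method.---}Take the nodes
\[
t_j=\frac\tau2\Big(1-\cos\frac{j\pi}r\Big),\qquad j=0,\dots,r,\qquad\tau=\frac1{2\Lambda},
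\]
with Lagrange basis polynomials $\ell_j$, and output
\begin{equation}
\widehat\theta=\sum_{j=1}^r\ell_j'(0)\,\widehat g(t_j).
\label{eq:cheb}
\end{equation}

\begin{theorem}
\label{thm:cheb}
For a suitable $r=\cO(\log(2/\epsilon))$, the estimator~\eqref{eq:cheb} solves Problem~\ref{prob} with
\[
\cO\big(Mr^5\epsilon^{-2}\log(2Mr/\delta)\big)=\tO(M/\epsilon^2)
\]
shots at the $r$ nonzero nodes. Reconstruction from the empirical means takes $\cO(Mr+r^2)$ operations, and the total classical cost is $\tO(M/\epsilon^2)$.
\end{theorem}

\emph{Single-time projected response contraction.---}Let $\Pi$ clip each coordinate to $[-1,1]$. Starting from $x^{(0)}=0$, iterate
\begin{equation}
x^{(j+1)}=\Pi\Big[x^{(j)}-t^{-1}\big(g^{\le m}(t,x^{(j)})-\widehat g(t)\big)\Big].
\label{eq:iter}
\end{equation}

\begin{theorem}
\label{thm:single}
Fix any time $0<t\le1/(24\nu\Lambda^2)$. For a suitable $m=\cO(\log(2/\epsilon))$, the iteration~\eqref{eq:iter} solves Problem~\ref{prob} in $\lceil\log_2(2/\epsilon)\rceil$ steps, with
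\[
\cO\big(Mt^{-2}\epsilon^{-2}\log(2M/\delta)\big)
\]
shots, all at time $t$. Reconstruction from the empirical means takes $\tO(M/\epsilon)$ operations. For constant $t$, the total classical cost is $\tO(M/\epsilon^2)$.
\end{theorem}

These statements contain the guarantees of Theorems~1 and~2 of Ref.~\cite{SZYW}, with Eq.~\eqref{eq:resp} in place of the responses used there. The window $\tau$ is the same. The single time prescribed there is
\[
t_\star=\frac1{4\Lambda(1+6L_C\Lambda)},
\]
where $L_C$ denotes the largest absolute row sum of the inverse of a triangular matrix with diagonal entries $|z_\alpha|$. Hence $L_C\ge\nu$, so $t_\star<1/(24\nu\Lambda^2)$ and Theorem~\ref{thm:single} applies at $t=t_\star$. That matrix is mentioned only to compare the two times. No proof below uses it.

\section{Discussion}

For a known dictionary, the mixing of Lindbladian coefficients is a consequence of where the probes are placed. With the placement above, the first-order response is the identity map. Nothing has to be inverted, and the sizes of the supports never enter. In particular, one evolution time of order $\Lambda^{-2}$, with an absolute constant, suffices for dissipators of any weight.

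The hidden constants depend on the locality parameters differently from those of Ref.~\cite{SZYW}. Our shot counts contain no factor $L_C^2$. On the other hand, $r$ has an additive term $\cO(\Lambda)$, which a shorter window removes (Remark~\ref{rem:window}). The constant in our single-time reconstruction cost is exponential in $\Lambda$, whereas theirs is exponential in the dissipative support size. All of these quantities are constants in the regime of the original theorems.

\begin{thebibliography}{99}
\bibitem{HKT} J. Haah, R. Kothari, and E. Tang, Nature Physics \textbf{20}, 1027 (2024).
\bibitem{SZYW} J. Song, Y. Zhang, X. Yuan, and Y. Wu, \emph{Efficient Lindbladian learning from constant-time Pauli responses}, arXiv:2607.25795 (2026).
\bibitem{MECT} J. A. Monta\~n\`a-L\'opez, A. Elben, J. Choi, and R. Trivedi, \emph{Efficiently learning non-Markovian noise in many-body quantum simulators}, arXiv:2511.16772 (2025).
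\bibitem{IRGGHY} P. Ivashkov, N. Romanov, W. Gong, A. Gu, H.-Y. Hu, and S. F. Yelin, \emph{Ansatz-free learning of Lindbladian dynamics in situ}, arXiv:2603.05492 (2026), revised version, Sec.~IV.
\bibitem{Hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{LTW} L. Lewis, E. Tang, and J. Wright, \emph{Learning the structure of open quantum systems}, arXiv:2606.30358 (2026).
\bibitem{Arad} I. Arad, Z. Chen, N. Guo, P. Rebentrost, and Z. Yu, \emph{Near-optimal learning of local Lindbladians}, arXiv:2606.20535 (2026).
\bibitem{Mobus} T. M\"obus, T. Bergamaschi, D. Stilck Fran\c{c}a, and C. Rouz\'e, \emph{Robust structure learning of $k$-local Lindbladians}, arXiv:2606.23652 (2026).
\bibitem{ZG} T. Zhou and W. Gong, \emph{Characterizing arbitrary Lindbladian dynamics with a few Pauli measurements}, arXiv:2607.23044 (2026).
\bibitem{Franca} D. Stilck Fran\c{c}a, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, and J. Borregaard, Nature Communications \textbf{15}, 311 (2024).
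\bibitem{GCC} A. Gu, L. Cincio, and P. J. Coles, Nature Communications \textbf{15}, 312 (2024).
\bibitem{WA} D. S. Wild and \'A. M. Alhambra, PRX Quantum \textbf{4}, 020340 (2023).
\bibitem{BC} T. Begu\v{s}i\'c and G. K.-L. Chan, arXiv:2306.16372 (2023).
\bibitem{Rudolph} M. S. Rudolph, T. Jones, Y. Teng, A. Angrisani, and Z. Holmes, arXiv:2505.21606 (2025).
\bibitem{Rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. (Wiley, 1990).
\end{thebibliography}

\appendix

\section{Comparison with related and concurrent work}
\label{app:compare}

The problem, the target guarantees, the form of the averaged Pauli response and its estimator, and the two reconstruction rules are taken from Song \emph{et al.}~\cite{SZYW}. The proofs differ as follows.

\begin{center}
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\hline
Ref.~\cite{SZYW} & Here\\
\hline
Common-extension formula, triangular response matrix, and norm and sparsity bounds for its inverse & One orthogonality identity (Lemma~\ref{lem:dual})\\[2pt]
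Four response types, with a separate theorem for long Hamiltonian strings & One formula, Eq.~\eqref{eq:resp}\\[2pt]
Parallel arguments for two locality hypotheses & One inequality, Eq.~\eqref{eq:local}\\[2pt]
Construction, storage, and evaluation of symbolic polynomial tables & Numerical propagation (Lemma~\ref{lem:eval})\\[2pt]
Jacobian bounds in terms of $L_C$ & A word count (Lemma~\ref{lem:lip})\\[2pt]
Chebyshev differentiation matrix and a cosecant sum & Alternation of signs\\
\hline
\end{tabular}
\end{center}

The closest precedent for our responses is the work of Ivashkov \emph{et al.}~\cite{IRGGHY}, which adapts a construction of Monta\~n\`a-L\'opez \emph{et al.}~\cite{MECT}. They add witness qubits to the whole support of the target, and then select a small family of probes on that region by repeated halving. This already gives interpolation-based learning with no linear system and no bound on the weight, so those features of Theorem~\ref{thm:cheb} are not new. We keep only one qubit of the support in addition to the witnesses, and we separate only left strings. The region then has bounded size, and the selection stage is unnecessary. Their protocol uses many evolution times. We know of no earlier single-time analysis of witness responses.

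Lewis, Tang, and Wright~\cite{LTW} analyze an iteration of the type~\eqref{eq:iter}, which simplifies the Newton method of Ref.~\cite{HKT}. They treat the harder problem of unknown structure for terms of constant weight, using the inverse of a mixing matrix together with cluster expansions. References~\cite{Arad,Mobus} also undo the mixing by inversion.

The remaining tools are familiar. Separating a commutator from an anticommutator by its phase is used in Refs.~\cite{SZYW,ZG}, and learning by polynomial interpolation in Refs.~\cite{Franca,GCC}. The word and tree counts in Lemmas~\ref{lem:tail} and~\ref{lem:eval} are versions of standard cluster counts~\cite{HKT,SZYW,WA}. The evaluation procedure is sparse Pauli propagation~\cite{BC,Rudolph}, and the sign argument in Appendix~\ref{app:cheb} is classical~\cite{Rivlin}. We prove each of these in the form needed.

\section{Pauli--GKSL candidates and their responses}
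\label{app:resp}

Three properties of $\cL_a$ follow from Eq.~\eqref{eq:dict}.
\begin{enumerate}
\item[(i)] It preserves Hermiticity, acts only on $X_a$, and sends $I$ to $0$. It therefore annihilates every operator supported outside $X_a$.
\item[(ii)] It has the form $\cL_a(O)=\sum_{R,S}c^a_{R,S}\,ROS$, where each of $R,S$ is $I$ or a label of $a$.
\item[(iii)] It sends a Pauli string $P$ to $\gamma\pf(A_aB_aP)$ for some $\gamma\in\{0,\pm1,\pm2\}$.
\end{enumerate}
Property (iii) is immediate for $i[A,P]$ and $APA-P$. In the off-diagonal case,
\[
\cL_a(P)=(zAPB+\mathrm{h.c.})-\tfrac12\{zAB+\mathrm{h.c.},\,P\},
\]
and each of the two terms is $0$ or $\pm\pf(ABP)$. Since $\cL_a\ne0$, it follows that $w_a\in\{1,2\}$.

\begin{lemma}[Isolation of a coefficient]
\label{lem:dual}
We have $\sC_\alpha(\cL_\beta)=\delta_{\alpha\beta}$. Moreover, $\sC_\alpha(\Phi)=0$ whenever $\Phi$ acts only on qubits other than $u_\alpha$, and in particular when $\Phi$ is the identity map.
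\end{lemma}

\begin{proof}
Drop the subscript $\alpha$ from $A,B,z,u,U$. For Pauli strings $R,S$ we have $P(AR)P=\pm AR$. The sign is always $+$ if $R$ and $A$ agree on $U$, and otherwise it averages to zero over $P\in\cP_U$. Therefore
\begin{equation}
\E_P\langle APB,RPS\rangle=
\begin{cases}
\langle AB,RS\rangle,&\text{if $R$ and $A$ agree on }U,\\
0,&\text{otherwise.}
\end{cases}
\label{eq:orth}
\end{equation}
A map acting only on qubits other than $u$ is a combination of maps $O\mapsto ROS$ with $R$ trivial at $u$. Since $A$ is nontrivial there, the second claim follows.

Now let $R$ be a left string of $\cL_\beta$ that agrees with $A$ on $U$. It is nontrivial at $u$, so it is a label of a candidate whose support contains $u$. The choice of $U$ then forces $R=A$. Since $\langle AB,AS\rangle=\delta_{B,S}$, Eq.~\eqref{eq:orth} gives
\[
\sC_\alpha(\cL_\beta)=\operatorname{Re}\big(c^\beta_{A,B}/z\big).
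\]
This equals $1$ for $\beta=\alpha$. Suppose that $\beta\ne\alpha$. If $B\ne I$, then $c^\beta_{A,B}$ vanishes unless $\beta$ is the other off-diagonal candidate on the same pair, in which case $c^\beta_{A,B}/z=\pm i$. If $B=I$, then $c^\beta_{A,I}$ can come only from an anticommutator with a Hermitian operator, so it is real, while $z=i$. The real part is zero in both cases.
\end{proof}

\section{Local Taylor bounds}

Fix $\alpha$. Let $\cN$ be the set of candidates whose support contains $u_\alpha$, let $n=|\cN|$, and let $V$ be the union of their supports. Then $\alpha\in\cN$ and $U_\alpha\subseteq V$. Every member of $\cN$ overlaps $\alpha$, so $1\le n\le\sum_{a\in\cN}w_a\le\Lambda$.

For a word $\ba=(a_1,\dots,a_k)$ of candidates, put $\cL_\ba=\cL_{a_k}\cdots\cL_{a_1}$ and $w_\ba=\prod_\ell w_{a_\ell}$. Property (iii) gives $|\sC_\alpha(\cL_\ba)|\le\nu w_\ba$. By Lemma~\ref{lem:dual},
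\begin{equation}
g_\alpha(t,x)=tx_\alpha+\sum_{k\ge2}\frac{t^k}{k!}\sum_{|\ba|=k}\sC_\alpha(\cL_\ba)\,x_{a_1}\cdots x_{a_k}.
\label{eq:series}
\end{equation}
Set $\Gamma_k=\frac1{k!}\sum_{|\ba|=k}|\sC_\alpha(\cL_\ba)|$.

Call a word \emph{rooted} if each letter overlaps a member of $\cN$ or an earlier letter. By (i), every other word annihilates $\cP_{U_\alpha}$ and contributes nothing. Whatever the first $\ell-1$ letters are, Eq.~\eqref{eq:local} bounds the total weight of the letters allowed at position $\ell$ by
\begin{equation}
(n+\ell-1)\Lambda\ \le\ \ell\Lambda^2 .
\label{eq:step}
\end{equation}
Multiplying over the positions gives
\begin{equation}
\Gamma_k\ \le\ \nu\binom{n+k-1}{k}\Lambda^k\ \le\ \nu\Lambda^{2k}.
\label{eq:gamma}
\end{equation}

\begin{lemma}[Truncation error]
\label{lem:tail}
Let $K=2\cdot4^\Lambda$. For $x\in[-1,1]^M$, $m\ge1$, and $0\le t\le3/(4\Lambda)$,
\[
\|g(t,x)-g^{\le m}(t,x)\|_\infty\le K\,(4\Lambda t/3)^{m+1}.
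\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gamma} and the binomial series,
\[
\sum_{k>m}\Gamma_kt^k\le2\Big(\frac{4\Lambda t}3\Big)^{m+1}\sum_{k\ge0}\binom{n+k-1}k\Big(\frac34\Big)^k=2\cdot4^n\Big(\frac{4\Lambda t}3\Big)^{m+1}.\qedhere
\]
\end{proof}

\begin{lemma}[Classical evaluation]
\label{lem:eval}
Given $t$, $x$, and $m\ge1$, the vector $g^{\le m}(t,x)$ can be computed in $\cO(Mm(4\Lambda)^m)$ operations.
\end{lemma}

\begin{proof}
Fix $\alpha$ and one of the $\cO(1)$ strings $P\in\cP_{U_\alpha}$. By (iii), $\cL_\ba(P)$ is a multiple of a Pauli string that depends only on the multiset of letters of $\ba$. To count these multisets for rooted words of length $k$, attach each letter to a member of $\cN$ or an earlier letter that it overlaps. This gives an ordered forest with $n$ roots and $k$ further vertices. Its shape is encoded by $2(n+k)$ parentheses, and each nonroot vertex carries one of the at most $\Lambda$ candidates overlapping its parent. So these words produce at most $4^n(4\Lambda)^k$ distinct strings.

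Store $O_k=\cL_x^k(P)/k!$ as a table of strings with numerical coefficients, and tag each string with one rooted word that produces it. To obtain $O_{k+1}=\cL_x(O_k)/(k+1)$, apply to each string the at most $(n+k)\Lambda$ candidates that extend its tag to a rooted word, and merge equal outputs. All other candidates annihilate the string by (i). This costs $\cO(k+1)$ per string, if a new tag is stored as a letter and a pointer to the old tag. Each $\langle A_\alpha PB_\alpha,O_k\rangle$ is then one lookup. Summing over $k\le m$, $P$, and $\alpha$ gives the bound.
\end{proof}

\begin{lemma}[Contraction]
\label{lem:lip}
If $0<t\le1/(24\nu\Lambda^2)$ and $m\ge1$, then $h(x)=t^{-1}g^{\le m}(t,x)-x$ is $\frac12$-Lipschitz on $[-1,1]^M$ in the $\ell_\infty$ norm.
\end{lemma}

A monomial of degree $k$ is $k$-Lipschitz on the cube. By Eq.~\eqref{eq:series}, it therefore suffices to show, for each $\alpha$, that
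\begin{equation}
\sum_{k\ge2}k\,\Gamma_k\,t^{k-1}\le\tfrac12 .
\label{eq:goal}
\end{equation}
For $t\le1/(48\Lambda^4)$ this follows at once from $\Gamma_k\le2\Lambda^{2k}$, which is already enough for learning from one constant time. The sharper count below serves only to reach times of order $\Lambda^{-2}$, such as $t_\star$.

\begin{proof}
Call an ordered pair $(a,b)$ \emph{linked} if
\begin{itemize}
\item $a=\alpha$ and $X_b$ meets $V$, or
\item $a\in\cN$ and $X_b$ meets $X_a\cup X_\alpha$.
\end{itemize}
The sum of $w_aw_b$ over linked pairs is at most $2\cdot n\Lambda+\Lambda\cdot2\Lambda\le4\Lambda^2$.

We claim that a word of length $k\ge2$ with $\sC_\alpha(\cL_\ba)\ne0$ has positions $i\ne j$ such that $(a_i,a_j)$ is linked. By Lemma~\ref{lem:dual}, some letter $a_i$ lies in $\cN$. If $a_i=\alpha$, let $j$ be the first position other than $i$. Then $X_{a_j}$ meets $V$, because the word is rooted and $X_\alpha\subseteq V$.

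If $a_i\ne\alpha$, suppose that no letter at another position meets $Y=X_{a_i}\cup X_\alpha$. Then $\cL_\ba=\cL_{a_i}\otimes\Psi$ with respect to $Y$ and its complement. The probe splits into independent factors $P=P'\otimes P''$, and $\langle P'',\Psi(P'')\rangle$ is real because $\Psi$ preserves Hermiticity. As $A_\alpha$ and $B_\alpha$ are supported in $Y$, Lemma~\ref{lem:dual} gives
\[
\sC_\alpha(\cL_\ba)=\sC_\alpha(\cL_{a_i})\;\E\langle P'',\Psi(P'')\rangle=0 .
\]
This contradiction proves the claim.

Now choose the positions $(i,j)$ in $k(k-1)$ ways, choose the linked pair, and apply Eq.~\eqref{eq:step} at the other $k-2$ positions. Since $ij\ge2$,
\[
\Gamma_k\le\frac\nu{k!}\sum_{i\ne j}4\Lambda^2\cdot\frac{k!}{ij}\,\Lambda^{2(k-2)}\le2\nu\,k(k-1)\,\Lambda^{2(k-1)} .
\]
With $y=\Lambda^2t\le1/(24\nu)$, the left side of Eq.~\eqref{eq:goal} is at most
\[
2\nu\sum_{k\ge2}k^2(k-1)y^{k-1}=\frac{4\nu y(2+y)}{(1-y)^4}\le10\nu y<\frac12 .\qedhere
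\]
\end{proof}

\section{Chebyshev--Lobatto response interpolation}
\label{app:cheb}

\begin{proof}[Proof of Theorem~\ref{thm:cheb}]
The weights $v_j=\ell_j'(0)$ satisfy $\sum_{j=0}^rv_jf(t_j)=f'(0)$ for every polynomial $f$ of degree at most $r$. Explicitly,
\[
v_0=-\sum_{i=1}^r\frac1{t_i},
\qquad
v_j=\frac1{t_j}\prod_{i\ne0,j}\frac{t_i}{t_i-t_j}\quad(j\ge1),
\]
so $v_j$ has sign $(-1)^{j-1}$. Let $T_r$ be the Chebyshev polynomial, defined by $T_r(\cos\phi)=\cos r\phi$. The polynomial $f(t)=-T_r(1-2t/\tau)$ has $f(t_j)=(-1)^{j-1}$. Since $T_r'(1)=r^2$,
\[
\sum_{j=0}^r|v_j|=f'(0)=\frac{2r^2}\tau=4\Lambda r^2 .
\]
By Eq.~\eqref{eq:series}, $\theta=\sum_{j\ge1}v_j\,g^{\le r}(t_j,\theta)$. If all empirical means have error at most $\xi$, Lemma~\ref{lem:tail} gives
\[
\|\widehat\theta-\theta\|_\infty\le4\Lambda r^2\big(\xi+K(2/3)^{r+1}\big).
\]
Take the least $r\ge2$ with $8\Lambda Kr^2(2/3)^{r+1}\le\epsilon$, and set $\xi=\epsilon/(8\Lambda r^2)$. Then $r=\cO(\Lambda+\log(1/\epsilon))$, the error is at most $\epsilon$, and Eq.~\eqref{eq:shots} gives the shot count. Computing the weights costs $\cO(r^2)$, the sums~\eqref{eq:cheb} cost $\cO(Mr)$, and aggregation is linear in the number of shots.
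\end{proof}

\begin{remark}
\label{rem:window}
On the shorter window $\tau=1/(2\Lambda^2)$, the bound $\Gamma_k\le2\Lambda^{2k}$ makes the truncation error at most $2^{1-r}$. The same proof then gives $r=\cO(\log(2\Lambda/\epsilon))$ with an absolute implied constant.
\end{remark}

\section{Single-time projected response contraction}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $m$ be the least positive integer with $(18\Lambda)^m\ge11K\Lambda/\epsilon$. Since $4\Lambda t/3\le1/(18\Lambda)$, Lemma~\ref{lem:tail} bounds the truncation error by
\[
K\,\frac{4\Lambda t}3\,(18\Lambda)^{-m}\le\frac{t\epsilon}8 .
\]
Apply Eq.~\eqref{eq:shots} with $r=1$ and $\xi=t\epsilon/8$. This uses the stated number of shots. With probability at least $1-\delta$, the vector $\eta=t^{-1}\big(\widehat g(t)-g^{\le m}(t,\theta)\big)$ then satisfies $\|\eta\|_\infty\le\epsilon/4$.

In terms of the map $h$ of Lemma~\ref{lem:lip}, the update~\eqref{eq:iter} reads
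\[
x^{(j+1)}=\Pi\big[\theta+h(\theta)-h(x^{(j)})+\eta\big].
\]
Clipping does not increase the distance to $\theta\in[-1,1]^M$, so
\[
\|x^{(j+1)}-\theta\|_\infty\le\tfrac12\|x^{(j)}-\theta\|_\infty+\tfrac\epsilon4 .
\]
Hence $\|x^{(j)}-\theta\|_\infty\le2^{-j}+\epsilon/2$, which is at most $\epsilon$ for $j=\lceil\log_2(2/\epsilon)\rceil$.

Finally, $m=\cO(\log(2/\epsilon))$ and $(4\Lambda)^m\le(18\Lambda)^m=\cO(1/\epsilon)$. By Lemma~\ref{lem:eval}, all iterations together cost $\cO(M\epsilon^{-1}\log^2(2/\epsilon))$ operations. Aggregation adds $\cO(1)$ operations per shot, which gives the total classical cost.
\end{proof}

\end{document}
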